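# Predicting Local Graphs from Multi-source Latent Projections without Identifying the Global Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several sources observe different subsets of $p$ variables, their conditional independence graphs are, under faithfulness, latent projections of one global graph. We ask whether $K$ such local graphs predict the local graph of a new source that has collected no data. We answer this question for sources that miss each variable independently with a fixed probability $m$, with no assumption on the global graph. In general the global graph cannot be recovered first: on average, the sources identify at most about $p\log K/\log\frac1{1-m}$ of its edges, and this constant is sharp. Nevertheless, a simple elimination rule predicts the entire graph of the new source with error probability $O(p\log(pK)/K)$. We prove a matching minimax lower bound. Thus order $p\log p$ sources are necessary and sufficient for prediction, whereas identifying any dense graph requires exponentially many.

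## 1 Introduction

Undirected graphical models describe the conditional independences among a collection of random variables (Lauritzen 1996). In many applications the variables are spread over laboratories, hospitals or recording sessions, each of which measures its own *panel* of variables. Keret, Taeb & Shojaie (2026) model the graph of each source as the latent projection of a shared global graph onto its panel. They show that the global graph is identifiable up to a projection-equivalence class, and they estimate this class by integer programming.

In this model, every graph that a source can observe is a projection. This suggests asking whether the existing sources tell us the graph of the *next* source. If the equivalence class is a single graph, they do. Otherwise, members of the class may disagree on a new panel, and one unresolved pair of variables can alter many edges of the new local graph. Three strands of earlier work bear on this question.

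The first strand predicts properties of variables that were never measured together. Tsamardinos, Triantafillou & Lagani (2012) infer particular dependences from overlapping data sets, and graph quilting (Vinci, Dasarathy & Allen 2019) locates candidate edges between variables that are never co-observed. The work closest to our question is that of Janzing (2018) and Janzing, Faller & Vankadara (2023), who treat a causal graph as a predictor of test outcomes on unobserved sets of variables. We owe this viewpoint to them. Their guarantees rest on bounds for the VC dimension, which are quadratic in $p$ for general directed acyclic graphs and nearly linear for polytrees. The analogous count of undirected graphs gives a bound of $O(p^2)$ sources for our problem.

The second strand reconstructs a graph from separation or connectivity queries (Castelo & Roverato 2006; Korhonen, Fomin & Parviainen 2024; Harviainen & Parviainen 2025). These methods delete every pair that some query separates, and we use the same rule. Their guarantees concern recovery of the graph and depend on parameters such as its degree, connectivity or treewidth. We analyze the rule on arbitrary graphs, where its output may be far from the truth.

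The third strand seeks sparse subgraphs that preserve connectivity when vertices are deleted. Goemans & Vondrák (2006) show that $O(p\log p)$ edges suffice to contain the minimum spanning tree of a random induced subgraph with high probability. Sorkin, Steger & Zenklusen (2009) find the exact bound for adversarial deletions. The method of Goemans and Vondrák yields our Theorem 3 up to a constant factor, and our pruning step is modeled on theirs.

### 1.1 Our contributions

Our main result is the minimax error probability for predicting a new local graph exactly. For a fixed missingness probability, and for $K$ up to an exponential in $p$, it has order
$$
\min\left\{1,\ \frac{p\log(pK)}{K}\right\}.
$$
The upper bound (Theorem 6) holds for every global graph and is attained in polynomial time. The lower bound (Theorem 8) holds for every predictor and includes the logarithmic factor.

We also determine how little is identified. For every global graph, the sparsest member of the equivalence class has $O(p\log K)$ edges on average (Theorem 3), and we find the best leading constant (Proposition 4). The proof rests on an exact identity for the blocks of a random induced subgraph. For discrete pairwise models with unrestricted hidden alphabets, the same limit applies when the sources share their full distributions (Proposition 5).

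### 1.2 Notations

Global graphs are simple and undirected, with vertex set $V=\{1,\dots,p\}$ and $p\ge2$. We write $E(G)$ for the edge set of $G$, and we identify a set of pairs with the graph that it forms on $V$. The subgraph induced by $T\subseteq V$ is $G[T]$. We let $[K]=\{1,\dots,K\}$, and logarithms are natural. For $t\in[0,1]$, the random set $R_t\subseteq V$ contains each vertex independently with probability $t$.

## 2 Setup and Identifiability

### 2.1 Setup

Source $k$ observes a panel $S_k\subseteq V$, and its hidden set is $T_k=V\setminus S_k$.

**Definition 1 (Linking and latent projection).** A pair $e=\{u,v\}$ is *linked in $G$ by $T$* if $G$ has a path from $u$ to $v$ whose internal vertices all lie in $T$. A single edge counts as such a path. The *latent projection* $\pi_S(G)$ is the graph on $S$ whose edges are the pairs in $S$ that are linked in $G$ by $V\setminus S$.

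Linking is defined for all pairs, and it does not depend on whether $u$ and $v$ themselves belong to $T$. We use the following observation throughout.

**Lemma 1.** *If every edge of $F$ is linked in $G$ by $T$, then every pair linked in $F$ by $T$ is linked in $G$ by $T$.*

*Proof.* Replace each edge of a linking path in $F$ by a linking path in $G$. The result is a walk with internal vertices in $T$, and it contains the required path. ∎

We fix a global graph $G^\star$ and suppose that source $k$ reports $S_k$ and $\pi_{S_k}(G^\star)$. Under the source-wise pairwise faithfulness condition of Keret et al. (2026), this projection is the population conditional independence graph of the source. The panels are random, and $G^\star$ does not depend on them. Fix $m\in(0,1)$, and put
$$
s=1-m,\qquad \lambda=\log(1/s).
$$

**Assumption 1 (Random missingness).** For each $k$, the events $\{j\in T_k\}$, $j\in V$, are independent, and each has probability at least $m$.

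Assumption 1 allows any dependence between sources. For example, it covers planned designs in which variables are assigned independently and uniformly to groups, and each source omits at least a fraction $m$ of the groups. For prediction we use the following special case.

**Assumption 1′ (Independent sources).** The hidden sets $T_1,T_2,\dots$ are independent copies of $R_m$.

### 2.2 Identifiability

The next definition is due to Keret et al. (2026).

**Definition 2 (Equivalence class).** The class $\mathrm{EC}(G^\star)$ consists of the graphs $G$ on $V$ with $\pi_{S_k}(G)=\pi_{S_k}(G^\star)$ for all $k\in[K]$. An edge of $G^\star$ is *identifiable* if it belongs to every graph in this class.

**Example 2.** Let $G^\star$ be complete, and suppose that every source hides at least three variables. Deleting any one edge leaves all the projections complete, so no edge is identifiable. Yet the graph of a new source is easy to predict, because it is always complete.

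The failure of identification in this example extends to every graph with many edges. The proof is in Appendix A.1.

**Theorem 3.** *Under Assumption 1, for every $G^\star$ the class $\mathrm{EC}(G^\star)$ contains a subgraph $G^\circ$ of $G^\star$, depending on the panels, such that*
$$
\mathbb E\,|E(G^\circ)|\ \le\ (p-1)\left(\frac{1+\log K}{\lambda}+\frac1m\right). \tag{1}
$$
*The expected number of identifiable edges of $G^\star$ therefore obeys the same bound. Moreover,*
$$
\mathbb P\big(\mathrm{EC}(G^\star)=\{G^\star\}\big)\ \le\ K\,s^{\,|E(G^\star)|/(p-1)-1/m}. \tag{2}
$$

For instance, a million sources with $m=1/2$ identify fewer than $24p$ edges on average. Inequality (1) also bounds the minimum edge count in the class, which is one of the summaries computed by Keret et al. (2026). A dense global graph cannot make that summary large. By (2), the number of sources needed for identification is exponential in the average degree.

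The leading term of (1) cannot be improved. The proof is in Appendix A.2.

**Proposition 4.** *Fix $m$, and let $G^\star$ be the complete bipartite graph with sides of sizes $D\ge1$ and $p-D\ge2$.*

*(a) If $K$ is sufficiently large and $D=\lfloor(\log K-2\log\log K)/\lambda\rfloor-2$, there are panels satisfying Assumption 1 for which all $D(p-D)$ edges are always identifiable.*

*(b) If $D=\lfloor\log(K/(3\log p))/\lambda\rfloor-2$, then under Assumption 1′ all $D(p-D)$ edges are identifiable with probability at least $1-1/p$.*

Consequently, when $K\to\infty$ and $\log K=o(p)$, the largest possible expected number of identifiable edges under Assumption 1 is
$$
(1+o(1))\,\frac{p\log K}{\lambda}.
$$
The same holds for independent sources if also $\log K/\log\log p\to\infty$.

The next result shows that sharing raw data need not remove this limit. A *positive pairwise model with graph $G$* is a distribution on a product of finite alphabets that is proportional to
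$$
\prod_{v\in V}\psi_v(x_v)\prod_{uv\in E(G)}\psi_{uv}(x_u,x_v),
$$
where all potentials are strictly positive and no matrix $\psi_{uv}$ has rank one. Its conditional independence graph is exactly $G$. The proof is in Appendix A.3.

**Proposition 5.** *The graph $G^\circ$ in Theorem 3 can be chosen with the following property. For every $k$ and every positive pairwise model $P^{(k)}$ with graph $G^\star$, there is a positive pairwise model $Q^{(k)}$ with graph $G^\circ$ that has the same marginal on $S_k$. The alphabets of the variables in $T_k$ are allowed to differ between the two models.*

## 3 A predictor for the graph of a new source

We are now given a new panel $S_{K+1}$ and wish to output $\pi_{S_{K+1}}(G^\star)$. The prediction counts as an error if it is wrong on even one pair.

**Algorithm 1 (Elimination).**

1. Start with the complete graph $U$ on $V$.
2. For each $k\in[K]$, delete from $U$ every pair in $S_k$ that is not an edge of $\pi_{S_k}(G^\star)$.
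3. Return $\pi_{S_{K+1}}(U)$.

The algorithm takes $O(Kp^2+p^3)$ time and does not use $m$. It never deletes an edge of $G^\star$. The prediction therefore always contains the true local graph, so every separation that it asserts is correct.

The graph $U$ need not be close to $G^\star$, and it need not belong to $\mathrm{EC}(G^\star)$. It may contain order $p^2$ false edges. We will show that, with high probability, none of them affects the new projection.

## 4 Theoretical Guarantees

### 4.1 Setup and definitions

Throughout this section, Assumption 1′ holds for $T_1,\dots,T_{K+1}$. A *predictor* $\widehat H$ is a possibly randomized function of $S_1,\dots,S_{K+1}$ and the first $K$ local graphs. The minimax risk is
$$
\mathcal R(p,K)=\inf_{\widehat H}\ \max_{G^\star}\ \mathbb P\big(\widehat H\ne\pi_{S_{K+1}}(G^\star)\big),
$$
where the maximum is over all graphs on $V$.

### 4.2 Theoretical results

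Our main upper bound is proved in Appendix A.4.

**Theorem 6.** *For every graph $G^\star$, every $K\ge1$ and every $m\in(0,1)$, Algorithm 1 satisfies*
$$
\mathbb P\big(\pi_{S_{K+1}}(U)\ne\pi_{S_{K+1}}(G^\star)\big)\ \le\ \frac{70}{m s^2}\cdot\frac{p\log(pK)}{K}.
$$

To see where the bound comes from, fix $m$. An error requires a pair that survives all $K$ sources but is not linked in the new one. This has probability $O(1/K)$ for each pair, so a union bound gives only $O(p^2/K)$. However, by Lemma 1, if a pair is not linked, then every hidden route between its ends uses another pair that is not linked. We show that in any family of substantially more than $p\log(pK)$ pairs, most failures therefore occur together with many others. Averaging over a suitably weighted random family turns this into the stated bound.

The logarithmic factor is necessary. The reason is that $O(D)$ variables can carry order $D^2$ edges that are revealed by nearly disjoint events of probability $s^D$.

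**Example 7 (Rarely revealed edges).** Let $D\ge32$ be an integer, and let $w$ be the power of two with $D/16<w\le D/8$. Choose $\ell$ with $2^\ell=16w$. Define a graph $B_D$ as follows.

- There are $w$ *terminals*, labeled by distinct nonzero vectors $u\in\mathbb F_2^\ell$.
- There are $16w$ *hubs*, labeled by all vectors $y\in\mathbb F_2^\ell$. Terminal $u$ is adjacent to hub $y$ when $\langle u,y\rangle=1$.
- There are $D-5w$ further hubs, each adjacent to all terminals.

There are no other edges, and $B_D$ has $D+12w\le5D/2$ vertices. For a pair $e$ of terminals, let $Z_e$ consist of all the terminals together with the common neighbors of the two ends of $e$. Then
$$
|Z_e|=w+4w+(D-5w)=D.
$$
Now add any set of edges among the terminals. A panel containing $Z_e$ shows $e$ in its projection if and only if $e$ was added. Indeed, the hubs are mutually nonadjacent and all terminals are observed, so any other linking path would pass through a hidden common neighbor.

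Disjoint copies of this example give the matching lower bound, which is proved in Appendix A.5.

**Theorem 8.** *For every $m\in(0,1)$ there is $c_m>0$ such that, for all sufficiently large $p$ and all $1\le K\le s^{-p/3}$,*
$$
\mathcal R(p,K)\ \ge\ c_m\min\left\{1,\ \frac{p\log(pK)}{K}\right\}.
$$

Thus Algorithm 1 is minimax optimal up to a factor depending only on $m$. For every sufficiently small fixed error probability, order $p\log p$ sources are necessary and sufficient. By Theorem 3, that many sources identify only $O(p\log p)$ edges on average.

**Remark 1 (Arbitrary panel distributions).** Theorem 6 has no distribution-free analogue. Take one copy of $B_D$ with $D=\lfloor2p/5\rfloor$, leave the remaining vertices isolated, and add each terminal pair independently with probability $1/2$. Draw the panels independently and uniformly from the sets $Z_e$. By (7) in Appendix A.5, a panel $Z_{e'}$ with $e'\ne e$ hides a common neighbor of the ends of $e$, so its projection does not depend on $e$. If $K\le\frac12\binom w2$, the new panel differs from all earlier ones with probability at least $1/2$. Every predictor then errs with probability at least $1/4$. Hence order $p^2$ sources are needed.

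**Remark 2 (Estimated local graphs).** Suppose that Algorithm 1 is given estimated local graphs, each correct with probability at least $1-\gamma$. By a union bound, Theorem 6 holds with $K\gamma$ added to its right side.

## 5 Discussion

Prediction and identification require very different numbers of sources. Random panels identify only logarithmically many edges per variable as $K$ grows, yet a nearly linear number of them predicts the graph of a new source. A large equivalence class is therefore compatible with accurate conclusions about future studies.

We have determined the order of the prediction risk for fixed $m$, but not its leading constant or its best dependence on $m$. The rate is a worst case over graphs, and graphs of bounded degree need far fewer sources. Apart from Proposition 5, our lower bounds concern sources that report graphs. In parametric families such as the Gaussian, the marginal distributions satisfy further algebraic constraints, and it would be interesting to know how much these help prediction.

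## Appendix A Proofs

### A.1 Proof of Theorem 3

The proof uses an ordering of the edges, which is also needed for Theorem 6. We state its properties, deduce Theorem 3, and then construct it.

**Proposition 9.** *The edges of every graph $F$ on $V$ can be ordered as $e_1,e_2,\dots$ so that the following holds. With $F_i=\{e_1,\dots,e_i\}$, for every $i$ and every $t\in(0,1)$,*
$$
\mathbb P\big(e_i\text{ is not linked in }F_{i-1}\text{ by }R_t\big)\ \le\ (1-t)^{\,i/(p-1)-1/t}.
$$
*In particular, this probability is at most $\exp(1-ti/p)$.*

*Proof of Theorem 3.* Apply Proposition 9 to $F=G^\star$. Put $e_i$ in $G^\circ$ if there is some $k\in[K]$ for which $e_i$ is not linked in $F_{i-1}$ by $T_k$. We claim that
$$
\text{every edge of }G^\star\text{ is linked in }G^\circ\text{ by each of }T_1,\dots,T_K. \tag{3}
$$
This follows by induction on $i$. Either $e_i$ belongs to $G^\circ$, or it is linked in $F_{i-1}$ by every $T_k$. In the second case, the induction hypothesis and Lemma 1 apply. Since $G^\circ\subseteq G^\star$, statement (3) and Lemma 1 give $G^\circ\in\mathrm{EC}(G^\star)$.

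Each $T_k$ can be coupled to contain a copy of $R_m$, and enlarging the hidden set preserves linking. A union bound over the sources therefore gives
$$
\mathbb P\big(e_i\in E(G^\circ)\big)\le\min\{1,\ Ks^{\,i/(p-1)-1/m}\}.
$$
The right side is nonincreasing in $i$, so
$$
\mathbb E|E(G^\circ)|\le(p-1)\int_0^\infty\min\{1,Ks^{\,x-1/m}\}\,dx=(p-1)\left(\frac1m+\frac{\log K}\lambda+\frac1\lambda\right).
$$
This proves (1). If the class is a singleton, the last edge of the ordering belongs to $G^\circ$, which proves (2). For a graph with no edges, (2) is trivial. ∎

#### A.1.1 Proof of Proposition 9

A *block* of a graph is a bridge or a maximal 2-connected subgraph. Isolated vertices are not counted as blocks. Write $\mathrm{bl}(F)$ and $\mathrm{cc}(F)$ for the numbers of blocks and connected components. For $e\in E(F)$, let $g_e(t)$ be the probability that $e$ is not linked in $F-e$ by $R_t$.

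**Lemma 10.** *For every graph $F$ on $V$,*
$$
\int_0^1\frac{\mathbb E\,\mathrm{bl}(F[R_t])}{t^2}\,dt=p-\mathrm{cc}(F).
$$
*Consequently, $\sum_{e\in E(F)}\int_0^1g_e(t)\,dt\le p-1$.*

The second statement is an analogue, for random vertex sets, of the theorem of Foster (1949) that the effective resistances of the edges of a connected graph sum to $p-1$.

*Proof.* For $T\subseteq V$, let $a_v(T)$ be the number of components of $F[T\setminus\{v\}]$ that contain a neighbor of $v$. When $v\in T$, this is the number of blocks of $F[T]$ that contain $v$.

The incidence graph between the vertices and the blocks of $F[T]$ is a forest. It has $|T|+\mathrm{bl}(F[T])$ nodes, $\sum_{v\in T}a_v(T)$ edges and $\mathrm{cc}(F[T])$ components. Hence
$$
\mathrm{bl}(F[T])=\mathrm{cc}(F[T])-\sum_{v\in T}\big(1-a_v(T)\big). \tag{4}
$$

Let $c(t)=\mathbb E\,\mathrm{cc}(F[R_t])$. This is a polynomial with $c(0)=0$, $c'(0)=p$ and $c(1)=\mathrm{cc}(F)$. Inserting $v$ changes the number of components by $1-a_v$. Differentiating in each inclusion probability therefore gives
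$$
c'(t)=\sum_{v\in V}\mathbb E\big[1-a_v(R_t)\big].
$$
The variable $a_v(R_t)$ is independent of the event $\{v\in R_t\}$. Taking expectations in (4), we obtain
$$
\mathbb E\,\mathrm{bl}(F[R_t])=c(t)-tc'(t)=-t^2\,\frac{d}{dt}\frac{c(t)}t.
$$
Dividing by $t^2$ and integrating gives $c'(0)-c(1)$, as claimed.

Finally, $e$ is a bridge of $F[R_t]$ exactly when both its ends lie in $R_t$ and it is not linked in $F-e$ by $R_t$. This has probability $t^2g_e(t)$, and every bridge is a block. ∎

We also use a classical reliability inequality (Birnbaum, Esary & Marshall 1966; Grimmett 1999, Section 2.5), which plays the same role in Goemans & Vondrák (2006). Let $h(z)$ be the probability of an increasing event in finitely many independent Bernoulli$(z)$ variables. Then
$$
h(z^\alpha)\ge h(z)^\alpha\qquad\text{for }0<z<1\text{ and }0<\alpha\le1. \tag{5}
$$

*Proof of Proposition 9.* Construct the ordering backwards, starting from $F$. Given the graph $F_i$ with $i$ edges, apply Lemma 10 to $F_i$ and choose an edge $e_i$ whose function $g=g_{e_i}$ satisfies $\int_0^1g\le(p-1)/i$. Put $F_{i-1}=F_i-e_i$.

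Fix $t\in(0,1)$. We have $g(t)>0$ because $R_t$ can be empty, so $g(t)=(1-t)^d$ for some $d\ge0$. Failure to be linked is an increasing event in the complement of the hidden set. Thus (5) gives $g(\tau)\ge(1-\tau)^d$ for $0<\tau\le t$. With $y=d+1\ge1$,
$$
\frac{p-1}i\ \ge\ \int_0^t(1-\tau)^d\,d\tau=\frac{1-(1-t)^y}{y}.
$$
Bernoulli's inequality gives $(1-t)^{-y}-1\ge yt/(1-t)$. Therefore
$$
\frac i{p-1}\ \le\ y+\frac{y}{(1-t)^{-y}-1}\ \le\ y+\frac{1-t}t=d+\frac1t,
$$
which is the first bound. Since $d\ge0$, we also have $g(t)\le\exp(-td)\le\exp(1-ti/p)$. ∎

### A.2 Proof of Proposition 4

Let $H$ be the side of size $D$. Suppose that for all distinct $v,v'\notin H$, some panel contains $H\cup\{v,v'\}$. We claim that every edge is then identifiable.

Let $G\in\mathrm{EC}(G^\star)$. The vertices $v$ and $v'$ are nonadjacent in the projection onto such a panel, so they are nonadjacent in $G$. Hence all neighbors of $v$ in $G$ lie in $H$. In a panel containing $H\cup\{v\}$, the neighborhood of $v$ in the projection of $G$ is therefore its neighborhood in $G$. It must equal $H$, which proves the claim.

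For (b), a given set $H\cup\{v,v'\}$ lies in no panel with probability at most $\exp(-Ks^{D+2})\le p^{-3}$. A union bound over the pairs completes the proof.

For (a), put $n=D+2$ and $b=\lceil2n^2/s\rceil$. A uniformly random subset of $[b]$ of size $\lfloor sb\rfloor$ contains a given $n$-set with probability at least
$$
(s-n/b)^n\ \ge\ s^n\big(1-n^2/(sb)\big)\ \ge\ s^n/2.
$$
Take $K$ independent such subsets. Since $Ks^n\ge(\log K)^2$, the expected number of $n$-sets contained in none of them is at most $b^n\exp(-(\log K)^2/2)$. This is less than one for large $K$, because $n\log b=O(\log K\log\log K)$. We can therefore fix $K$ subsets that cover all $n$-sets.

Give each variable an independent uniform label in $[b]$, and let $S_k$ contain the variables whose labels lie in the $k$th subset. Assumption 1 holds, and every set of $D+2$ variables lies in a panel. ∎

### A.3 Proof of Proposition 5

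Take $G^\circ$ as in Appendix A.1, and fix $k$. By (3), the graphs $G^\circ[T_k]$ and $G^\star[T_k]$ have the same components, and each component $C$ has the same set $\partial C$ of neighbors in $S_k$ in both global graphs. Also by (3), every edge of $G^\star[S_k]$ that is absent from $G^\circ$ has both ends in some $\partial C$.

Sum $P^{(k)}$ over each hidden component, and absorb the potentials of these absent edges into the resulting factors. The marginal on $S_k$ is then proportional to
$$
\prod_{v\in S_k}\psi_v(x_v)\prod_{uv\in E(G^\circ[S_k])}\psi_{uv}(x_u,x_v)\prod_C\Phi_C(x_{\partial C}),
$$
with each $\Phi_C$ strictly positive. We keep the first two products in $Q^{(k)}$. It remains to realize each $\Phi_C$ using the edges of $G^\circ$ that meet $C$.

Suppose that $\partial C\neq\varnothing$. Let each variable $z_c$, $c\in C$, range over the configurations of $x_{\partial C}$. Assign the following potentials:

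- $\mathbf 1\{z_c=z_{c'}\}+\varepsilon$ to each edge $cc'$ within $C$;
- $\mathbf 1\{(z_c)_b=x_b\}+\varepsilon$ to each edge $cb$ with $c\in C$ and $b\in\partial C$;
- a potential $\varphi$ to one vertex of $C$, and the constant $1$ to the others.

Summing over $z_C$ gives the function $M_\varepsilon\varphi$ of $x_{\partial C}$, where the square matrix $M_\varepsilon$ is continuous in $\varepsilon$. The graph $G^\circ[C]$ is connected and has an edge to every vertex of $\partial C$, so $M_0$ is the identity. For small $\varepsilon>0$, the vector $\varphi=M_\varepsilon^{-1}\Phi_C$ therefore exists and is strictly positive.

Every variable in $\partial C$ has at least two states, since it is incident to an edge of $G^\star$. Hence none of the new edge potentials has rank one.

If $\partial C=\varnothing$, then $\Phi_C$ is constant, and any positive pairwise model with graph $G^\circ[C]$ will do. ∎

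### A.4 Proof of Theorem 6

Write $T=T_{K+1}$ and $\eta=1/(s^2K)$. Let $\mathcal N$ be the set of all pairs in $V$ that are not linked in $G^\star$ by $T$. For each pair $e$, put
$$
x_e=\mathbb P(e\in\mathcal N)/\eta.
$$

**Step 1: assigning a witness to each error.** If $E(U)\cap\mathcal N=\varnothing$, then Lemma 1 and the inclusion $G^\star\subseteq U$ show that the prediction is correct. Otherwise, let $W$ be the lexicographically first pair in $E(U)\cap\mathcal N$. Put $\mu_e=\mathbb P(W=e)$. The error probability is at most $\sum_e\mu_e$.

Source $k$ deletes $e$ exactly when it observes both ends and $e$ is not linked in $G^\star$ by $T_k$. These two events are independent, so the deletion has probability $s^2\eta x_e=x_e/K$. Since the sources are independent,
$$
\mu_e\ \le\ \eta x_e(1-x_e/K)^K\ \le\ \eta x_e\exp(-x_e)\ \le\ \eta\exp(-x_e/2).
$$
In particular, $\mu_e\le\eta$. Let
$$
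L=\{e:\mu_e\ge\eta/p^2\},\qquad M=\sum_{e\in L}\mu_e/\eta.
$$
Then $x_e\le4\log p$ for every $e\in L$. The pairs outside $L$ contribute at most $\eta/2$ in total, so the error probability is at most $\eta(M+1/2)$.

**Step 2: failures in a large family occur together.** Set
$$
r=\lceil16\log p\rceil,\qquad N=\frac{2p}m\Big(1+\log\big(2^{r+1}p^2K\big)\Big).
$$
We claim that every deterministic set $F\subseteq L$ satisfies
$$
\sum_{e\in F}\ \sum_{e'\in F\setminus\{e\}}\mathbb P(e'\in\mathcal N\mid W=e)\ \ge\ \frac r2\,\big(|F|-N\big). \tag{6}
$$

Order $F$ by Proposition 9, and fix an index $i\ge N$. Write $e_i=\{u,v\}$, and consider the event
$$
\mathcal A_i=\big\{e_i\in\mathcal N\ \text{ and }\ |\mathcal N\cap F_{i-1}|<r\big\},
$$
which is determined by $T$. On this event, choose from each pair in $\mathcal N\cap F_{i-1}$ an end other than $u$ and $v$. This is possible because $e_i\notin F_{i-1}$. The chosen vertices form a set $Z$ with $|Z|<r$.

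Consider a path from $u$ to $v$ in $F_{i-1}$ with internal vertices in $T$. One of its edges must belong to $\mathcal N$, since otherwise Lemma 1 would give $e_i\notin\mathcal N$. The path therefore has an internal vertex in $Z$. Thus, on $\mathcal A_i$, the pair $e_i$ is not linked in $F_{i-1}$ by $T\setminus Z$.

We now use the thinning argument of Aizenman et al. (1983). Obtain $T'$ by retaining each element of $T$ independently with probability $1/2$, so that $T'$ is distributed as $R_{m/2}$. Given any $T$ in $\mathcal A_i$, we have $T'\subseteq T\setminus Z$ with probability at least $2^{-r}$. Proposition 9 then gives
$$
\begin{aligned}
\mathbb P(\mathcal A_i)&\le2^r\,\mathbb P\big(e_i\text{ is not linked in }F_{i-1}\text{ by }T'\big)\\
&\le2^r\exp\Big(1-\frac{mi}{2p}\Big)\ \le\ \frac1{2p^2K}\ \le\ \frac{\mu_{e_i}}2,
\end{aligned}
$$
where the last step uses $e_i\in L$ and $\eta\ge1/K$.

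It follows that $\mathbb P(\mathcal A_i\mid W=e_i)\le1/2$. The event $W=e_i$ implies $e_i\in\mathcal N$. Hence, conditionally on $W=e_i$, at least $r$ other pairs of $F$ lie in $\mathcal N$ with probability at least $1/2$. The inner sum in (6) is therefore at least $r/2$ for $e=e_i$. There are at least $|F|-N$ indices $i\ge N$, which proves (6).

**Step 3: averaging over the family.** Inequality (6) holds for every subset of $L$, and the conditional probabilities in it do not depend on $F$. Average it over a random $F$ that contains each $e\in L$ independently with probability $\mu_e/\eta$. The right side has mean $r(M-N)/2$. The left side has mean
$$
\begin{aligned}
\sum_{\substack{e,e'\in L\\e\ne e'}}\frac{\mu_e\mu_{e'}}{\eta^2}\,\mathbb P(e'\in\mathcal N\mid W=e)
&=\sum_{e'\in L}\frac{\mu_{e'}}{\eta^2}\sum_{e\in L\setminus\{e'\}}\mathbb P(e'\in\mathcal N,\ W=e)\\
&\le\sum_{e'\in L}\frac{\mu_{e'}}\eta\,x_{e'}\ \le\ 4M\log p\ \le\ \frac{rM}4.
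\end{aligned}
$$
The first inequality holds because the events $\{W=e\}$ are disjoint. Comparing the two means gives $M\le2N$.

Finally, $r+1\le16\log p+2$ and $p\ge2$ imply that $1+\log(2^{r+1}p^2K)\le17\log(pK)$. The error probability is therefore at most
$$
\eta\Big(2N+\frac12\Big)\le\frac1{s^2K}\Big(\frac{68\,p\log(pK)}m+\frac12\Big)\le\frac{70\,p\log(pK)}{ms^2K}.\qquad∎
$$

### A.5 Proof of Theorem 8

A predictor may ignore sources, so $\mathcal R(p,K)$ is nonincreasing in $K$. At $K=p$ the claimed bound equals $c_m$. It therefore suffices to treat $p\le K\le s^{-p/3}$.

Let $D$ be the least integer with $s^{D-2}\le1/(4K)$, and let $w$ be as in Example 7. Then
$$
s^D>\frac{s^3}{4K},\qquad D\ge\frac{\log K}{\lambda}\ge\frac{\log(pK)}{2\lambda}.
$$
For sufficiently large $p$, we also have $32\le D\le2p/5$ and $2ws^w\le1$.

Let $G_0$ consist of $\lfloor2p/(5D)\rfloor\ge p/(5D)$ disjoint copies of $B_D$, together with isolated vertices. Let $\mathcal E$ be the set of pairs of terminals that lie in a common copy. Draw $G^\star$ by adding each pair of $\mathcal E$ to $G_0$ independently with probability $1/2$. It suffices to bound the error probability averaged over this draw.

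**Step 1: two properties of $B_D$.** Let $u,v,x$ be distinct terminals of one copy. Either their labels are linearly independent, or $x=u+v$.

Among the $4w$ vector-labeled hubs adjacent to both $u$ and $v$, the number adjacent to $x$ is $2w$ in the first case and $0$ in the second. Hence distinct terminal pairs of one copy satisfy
$$
|Z_e\setminus Z_{e'}|\ge2w. \tag{7}
$$

Similarly, the number of hubs adjacent to $u$ and $x$ but not to $v$ is $2w$ in the first case and $4w$ in the second.

**Step 2: a terminal pair is almost always linked.** Suppose that $e=\{u,v\}\in\mathcal E$ is not linked in $G_0$ by $T_k$. Then the $D-w$ common neighbors of $u$ and $v$ are all observed. In addition, one of the following holds:

- the other $w-2$ terminals of the copy are all observed;
- for some other terminal $x$, all hubs adjacent to $u$ and $x$ but not to $v$ are observed, or the same holds with $u$ and $v$ exchanged.

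Indeed, if neither holds, there is a path $u,y,x,y',v$ with $y$, $x$ and $y'$ hidden. The two listed events do not involve the common neighbors of $u$ and $v$. By Step 1,
$$
\mathbb P(e\text{ is not linked in }G_0\text{ by }T_k)\le s^{D-w}\big(s^{w-2}+2ws^{2w}\big)\le2s^{D-2}\le\frac1{2K}. \tag{8}
$$

**Step 3: the new source reveals a pair on which there is no information.** Call $e\in\mathcal E$ *fresh* if it is linked in $G_0$ by each of $T_1,\dots,T_K$ and $Z_e\subseteq S_{K+1}$. Freshness depends only on the panels. Let $X$ count the fresh pairs, and put $\nu=|\mathcal E|s^D$.

By (8) and the independence of the sources, $\mathbb EX\ge\nu/2$. The sets $Z_e$ from different copies are disjoint, so (7) gives
$$
\mathbb EX^2\le\sum_{e,e'\in\mathcal E}s^{|Z_e\cup Z_{e'}|}\le\nu+\nu w^2s^{2w}+\nu^2\le2\nu+\nu^2.
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\nu}{4(2+\nu)}\ge\frac{\min\{1,\nu\}}{12}.
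$$

Condition on panels with $X>0$, choose a fresh pair $e$, and condition on the status of all other pairs of $\mathcal E$. By Lemma 1, the first $K$ projections are the same whether or not $e$ is added. By Example 7, the new projection differs between these two equally likely cases. Every predictor therefore errs with conditional probability at least $1/2$. Hence $\mathcal R(p,K)\ge\min\{1,\nu\}/24$.

Finally, $\binom w2\ge w^2/4>D^2/1024$, so
$$
\nu\ \ge\ \frac p{5D}\cdot\frac{D^2}{1024}\cdot\frac{s^3}{4K}\ \ge\ \frac{s^3}{40960\,\lambda}\cdot\frac{p\log(pK)}K.
$$
This proves the theorem. ∎
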